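# Horizon-Free Agency Transfer from a Baseline Policy with an Unknown Convex Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline policy can keep a learning agent on course during training, but this protection ends when the baseline is removed. This paper determines how many episodes a standalone policy needs in order to inherit it. The baseline is assumed to obey one unknown certificate among $N$ known candidates. A certificate, such as a Lyapunov or barrier inequality, allows a convex set of actions in $\mathbb R^m$ at each step. The dynamics are unknown. The baseline can be called at visited states and need not be representable.

After $n$ episodes, the failure probability of the standalone policy exceeds the certified level by at most $(m+1)\ln N/n$. The bound is independent of the state space and of the episode horizon, which may be infinite. If the certificate excludes failure altogether, the baseline needs to take control in at most $2(m+1)\ln N$ episodes in total. For sufficiently large $N$ and horizon, no training method improves the rate by more than a constant factor. For other intersection-closed families of action sets, the Helly number replaces $m+1$ in both bounds.

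A graded version covers randomized baselines. With $h$ actions, returns in $[0,1]$, and a class containing the baseline's advantage function, it loses $O(\sqrt{\ln N/n}+h\ln N/n)$ in return at every finite horizon. The policies use episode-local memory, and their computation grows with $N$.

**Keywords:** Reinforcement learning · Policy arbitration · Lyapunov certificates · Helly number

## 1 Introduction

Many control tasks come with a controller that already works. Reinforcement learning (RL) can rely on such a baseline while a new policy is trained. The baseline may, however, be an expensive optimizer or a human operator, and the new policy is then expected to operate without it.

Bolychev, Malaniya, Ibrahim and Osinenko [1] call this process agency transfer. Their arbitration module moves control from the baseline to a learning policy on a schedule. Goal reaching during training is explained by the fact that the learning policy acts only finitely often in an episode. For the standalone policy, their Theorem 3 gives a success probability of at least $1-\varepsilon-\Delta_T/\delta$ for a goal neighborhood enlarged by $\delta$. Here $\Delta_T$ is an assumed bound on the expected worst-case distance between assisted and unassisted trajectories. Training is not shown to make this distance small.

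The central question is therefore left open: can the baseline's guarantee itself be transferred, and after how much training? Reaching a goal and staying there is a requirement on an entire trajectory. A bound that deteriorates with the horizon cannot establish it.

The present paper answers this question for baselines that obey an unknown certificate from a known class.

### 1.1 High-level overview of the proposed method

The acceptance test in [1] asks whether one critic approves an action. The method below runs such a test for every candidate certificate and executes an action approved by all active candidates.

When no such action exists, Helly's theorem supplies at most $m+1$ candidates that already contradict one another. These candidates are charged equally, and a candidate whose credit is exhausted is ignored for the rest of the episode. This step requires no baseline. Whatever the baseline would have done, it would have refuted one of the charged candidates. The total loss of credit over an episode of any length is thus controlled by the weight that the baseline refutes.

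Under the assumptions of Section 2, the results are as follows.

- Theorem 1 bounds the number of takeovers and failures during training.
- Theorem 2 transfers the certified guarantee to the standalone policy.
- Theorem 3 and Corollary 1 treat baselines that obey a certificate only on average.
- Theorem 4 gives matching lower bounds for large classes and horizons.

### 1.2 Related work

#### 1.2.1 Comparison to Imitation Learning

Querying an expert along the learner's trajectories is the protocol of DAgger [3]. If the expert policy belongs to a known finite class, horizon-free guarantees are available [4]. A certificate can allow many actions, so the baseline considered here may be impossible to predict.

Viano et al. [5] assume only that the expert's action-value function is representable, and they show that recorded demonstrations do not suffice in general. Their interactive method trains one time step after another, so its episode count grows with the horizon. Corollary 1 removes this dependence under a different assumption: the class contains the advantage function. This holds if both the action-value and the state-value function are representable.

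The closest result is due to Joshi et al. [6]. They learn to produce a correct answer from correct demonstrations with $O(\log N)$ mistakes. Their setting has one step, or known deterministic transitions that allow a trajectory to be treated as one action. Their update removes refuted hypotheses and promotes those that the learner has contradicted. Rule W below borrows this idea. The additional difficulty here is that the standalone policy makes arbitrarily many consecutive decisions, under unknown dynamics, without any feedback from the baseline.

#### 1.2.2 Certificates and Fallback Mechanisms

The wrapper in [2] retains the fallback at deployment. Ravanbakhsh and Sankaranarayanan [7] learn control Lyapunov functions using a demonstrator and a model-based verifier. Robey et al. [8] learn barrier functions from demonstrations with known dynamics. Koochakzadeh and Makin [9] study Lyapunov-based control of unknown systems from expert records and a certificate library. The method below uses no verifier, identified model, or coverage condition.

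Several ingredients are classical. Equal charging of a conflicting tuple appears in frequent-item counting [10] and in the local-ratio method [11]. Rule E is a halving argument [12], and its trade-off resembles that between mistakes and abstentions in [13]. A different Helly number, attached to the hypothesis class, governs proper learning [14].

#### 1.2.3 Comparative Summary

| Method | Main requirement | Standalone guarantee |
|---|---|---|
| Scheduled transfer [1] | Small trajectory distance | No episode bound |
| Behavior cloning [4] | Expert policy in the class | Horizon-free |
| Value-based imitation [5] | Expert action values in the class | Episodes grow with the horizon |
| Correct demonstrations [6] | Correctness rule in the class | One step or known deterministic dynamics |
| Proposed method | Certificate in the class, finite Helly number | Horizon-free, unknown dynamics |

## 2 Problem Statement and Notation

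### 2.1 Markov Decision Process

The environment has a standard Borel state space, an action space $\mathbb A$, and an unknown initial distribution and transition kernel. Episodes have horizon $T\in\mathbb N\cup\{\infty\}$. The history at time $t$ is $H_t=(S_0,A_0,\dots,S_t)$. All maps and selection rules are taken to be measurable.

### 2.2 Policy Definitions

The baseline $\pi^{\mathrm b}$ is stationary. A *call* at a visited state returns $B_t\sim\pi^{\mathrm b}(\cdot\mid S_t)$, which need not be executed. A *standalone policy* chooses actions from the history and makes no calls. A *training method* runs $n$ episodes, in which it may call the baseline and execute any actions, and then returns a standalone policy.

### 2.3 Goal Set and Certificates

Let $d_{\mathbb G}$ be the distance to the goal set. As in the uniform goal-reaching property of [1], fix a known function $\beta\in\mathcal{KL}$. An episode *fails* at the first time $t\le T$ for which
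$$d_{\mathbb G}(S_t)>\beta(d_{\mathbb G}(S_0),t).$$
An infinite episode that never fails converges to the goal. Except for Theorem 1(C3), the upper bounds also hold for any other failure detected at a stopping time, such as a collision.

**Definition 1 (Certificate).** A certificate $i$ assigns a set $K_i(H_t)\subseteq\mathbb A$ to every history. An action outside this set *violates* it. The certificate is *$\varepsilon$-valid* if, for every policy and every admissible initial state, the probability of failing without an earlier violation is at most $\varepsilon$.

**Definition 2 (Helly number).** The Helly number of a family $\mathcal K$ of subsets of $\mathbb A$ is the least $h$ such that every finite subfamily with empty intersection contains at most $h$ sets with empty intersection.

By Helly's theorem, convex subsets of $\mathbb R^m$ have Helly number $m+1$. The subsets of an $h$-element action space have Helly number $h$.

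The learner knows $N\ge2$ certificates. Their sets belong to a family with Helly number at most $h$, where $h\ge2$. Two assumptions are used.

- **(A1)** For some unknown index $i^*$, one has $B_t\in K_{i^*}(H_t)$ at every reachable history.
- **(A2)** Certificate $i^*$ is $\varepsilon$-valid.

It suffices that (A1) hold until $i^*$ is first violated, since a violated certificate can be redefined to allow every action. Nothing is assumed about the validity of the other candidates.

**Example 1 (Lyapunov certificate).** Let $\kappa_1(d_{\mathbb G})\le V\le\kappa_2(d_{\mathbb G})$ with $\kappa_1,\kappa_2\in\mathcal K_\infty$, and let $\rho\in(0,1)$. Put
$$K(H_t)=\{a:\ \mathbb E[V(S_{t+1})\mid S_t,a]\le\rho V(S_t)\}.$$
This set is convex when $\mathbb A$ and $V$ are convex and the next state is affine in the action. The process $\rho^{-t}V(S_t)$, set to zero after a violation, is a nonnegative supermartingale. Ville's inequality gives $\varepsilon$-validity for $\beta(r,t)=\kappa_1^{-1}(\rho^t\kappa_2(r)/\varepsilon)$. Requiring the decrease for every disturbance gives $0$-validity for $\beta(r,t)=\kappa_1^{-1}(\rho^t\kappa_2(r))$.

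**Example 2 (Parametric critics).** Let $q_\vartheta(H,a)$ be concave in $a$ and $L$-Lipschitz in a parameter $\vartheta$ from the unit ball of $\mathbb R^d$. Suppose that $\{q_{\vartheta^*}\ge0\}$ is $\varepsilon$-valid and that the baseline satisfies $q_{\vartheta^*}\ge\gamma>0$. The certificates $\{q_\vartheta\ge\gamma/2\}$, taken over a $\gamma/(2L)$-net, satisfy (A1) and (A2) with $\ln N\le d\ln(1+4L/\gamma)$.

### 2.4 Additional Notation

Write $[N]=\{1,\dots,N\}$ and $x^-=\max\{-x,0\}$. For weights $w_i$, write $w(I)=\sum_{i\in I}w_i$ and $W=w([N])$. The letters $c,C$ denote positive absolute constants.

## 3 Approach

### 3.1 Learning Policy

Any RL backbone may propose actions and may be updated between episodes. Its proposal is executed whenever the active certificates allow it. The guarantees do not depend on its quality.

### 3.2 Arbitration Module

**Algorithm 1 (Intra-episode rule).** The inputs are weights $w_i\ge0$ and a threshold $\alpha\in(0,1]$. Initialize credits $r_i=w_i$ and the refuted set $R=\varnothing$. Let $Z=\{i:r_i=0\}$ denote the currently retired certificates. At each time $t$:

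1. *(Training only.)* If the episode has failed, give control to the baseline for the rest of the episode.
2. While $\bigcap_{i\notin Z}K_i(H_t)=\varnothing$, choose a set $J$ of at most $h$ unretired certificates with empty intersection. Subtract $\min_{j\in J}r_j$ from the credit of each member of $J$. This is called a *cancellation*.
3. *(Training only.)* If a cancellation occurred at this step, call the baseline and add to $R$ every $i$ with $B_t\notin K_i(H_t)$.
4. *(Training only.)* If $w(Z)>\alpha W$, give control to the baseline for the rest of the episode.
5. Otherwise execute an action in $\bigcap_{i\notin Z}K_i(H_t)$.

An intersection over no indices is $\mathbb A$. Every cancellation retires a certificate, so the loop terminates. Lines 2 and 5 form the standalone policy.

**Intuition.** Without memory, the same few false certificates could overrule a different small group at every step, and eventually overrule the true certificate. Credits prevent this, because taking part in a conflict has a cost for every participant.

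### 3.3 Transition Strategy

**Algorithm 2 (Inter-episode rule).** Start with $w_i=1$ and use one of the following rules after every episode.

- **Rule E (elimination, $\alpha\le1/2$).** Set $w_i=0$ for $i\in R$. If the episode failed, also set $w_i=0$ for every certificate that no action from line 5 violated.
- **Rule W (reweighting, $\alpha=1$).** Set $w_i=0$ for $i\in R$. Multiply $w_i$ by $h/(h-1)$ for $i\in Z\setminus R$.

After $n$ episodes, return the standalone policy of a uniformly chosen episode.

### 3.4 Graded Certificates

A randomized baseline may violate a certificate on individual samples and satisfy it on average. A single answer then refutes nothing, and a graded construction is needed.

Let $\mathbb A\subset\mathbb R^m$ be compact and convex, and put $h=m+1$. A *graded certificate* assigns to each history a concave function $u_i(H_t,\cdot):\mathbb R^m\to\mathbb R$ with values in $[-1,1]$ on $\mathbb A$. For positive weights, define
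$$\ell_t(I)=\min_{a\in\mathbb A}\sum_{i\in I}w_i\,u_i(H_t,a)^-.$$
The following lemma replaces cancellation.

**Lemma 1 (Prices).** For every $I\subseteq[N]$ there are prices $p_i\in[0,1]$, $i\in I$, such that
$$\sum_{i\in I}w_ip_i\le h\,\ell_t(I),\qquad \ell_t(I)-\ell_t(I\setminus O)\le\sum_{i\in O}w_ip_i\quad\text{for all }O\subseteq I.$$

*Proof.* See Appendix A.2.

**Algorithm 3 (Graded transfer).** Given $\theta\in(0,1]$, put $\eta=1/(1200(h+1/\theta))$ and start with $w_i=1$. Begin every episode with $z_i=L_i=0$. At each time $t$:

1. Let $I=\{i:z_i<1\}$. Execute an action $A_t$ attaining $\ell_t(I)$.
2. For $i\in I$, increase $z_i$ by $u_i(H_t,A_t)^-+p_i/h$, with prices from Lemma 1.
3. *(Training only.)* Let $O=\{i:|\eta L_i|>1/20\}$. Choose $\lambda\in[0,1]^N$, supported on $I\setminus O$, such that
$$\sum_iw_i\lambda_i u_i(H_t,a)\le-\ell_t(I\setminus O)\quad\text{for all }a\in\mathbb A.\tag{1}$$
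Then call the baseline once and increase each $L_i$ by $\lambda_i u_i(H_t,B_t)$.

At the end of the episode, using the final values of $L$, $z$ and $O$, multiply $w_i$ by
$$e_i=1+\eta\left(L_i+\tfrac12z_i-2h\,\mathbb I\{i\in O\}\right).\tag{2}$$

Lines 1 and 2 form the standalone policy, and the output is chosen as in Algorithm 2. The vector in (1) exists by the minimax theorem, because $x^-=\max_{0\le\lambda\le1}(-\lambda x)$ and the $u_i$ are concave.

## 4 Theoretical Analysis

**Scope of the results.** The bounds count episodes. The deployed policy stores one number per candidate, so the algorithms are not computationally efficient for exponentially large classes. Infinite training episodes are an idealization, as in [1]; Remark 1 treats finite ones. The results preserve the baseline's guarantee and do not assert strict improvement.

### 4.1 Goal-Reaching Analysis

**Theorem 1.** Assume (A1) and (A2) with $\varepsilon=0$. Run Algorithm 1 with Rule E on any sequence of episodes, with arbitrary lengths and arbitrary admissible initial states. Then the following claims hold almost surely.

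- **(C1)** At most $\ln N/\ln(1/\alpha)$ episodes fail.
- **(C2)** At most $(h/\alpha)\ln N$ episodes contain a failure or a takeover.
- **(C3)** Suppose also that, for some $p_0>0$, the baseline converges to the goal with probability at least $p_0$ from every state. Then every infinite training episode converges to the goal.

**Interpretation.** Take convex certificates and $\alpha=1/2$. Outside at most $2(m+1)\ln N$ episodes, the standalone policy acts from start to finish and respects the envelope $\beta$. At most $\log_2N$ episodes leave the envelope, whatever the number of inputs. No transition time has to be chosen.

**Proof idea.** A takeover in line 4 means that much credit has been cancelled, so much weight has been refuted. A failure places the true certificate in the small set that the learner violated.

*Proof.* See Appendix A.1.

**Remark 1 (Finite training episodes).** In Theorem 1, fix the proposal and selection rules, and use independent episodes from a fixed initial distribution, with finite lengths tending to infinity. The weights take finitely many values and never increase, so they stabilize. A standalone policy with positive infinite-horizon failure probability would, if kept forever, eventually cause a failure or a takeover. Either event changes the weights. Hence the final policy almost surely has failure probability zero over the infinite horizon. No bound on the stabilization time is claimed.

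### 4.2 Goal-Reaching Transfer to the Standalone Policy

**Theorem 2.** Assume (A1), and run Algorithm 1 with Rule W. For every $T\in\mathbb N\cup\{\infty\}$, the following claims hold.

- **(C1)** In any sequence of episodes, actions from line 5 violate $i^*$ in at most
$$\frac{\ln N}{\ln\frac h{h-1}}\le h\ln N$$
episodes.
- **(C2)** If (A2) also holds and initial states are drawn independently from the initial distribution, the policy returned after $n$ episodes satisfies
$$\mathbb P\big[d_{\mathbb G}(S_t)\le\beta(d_{\mathbb G}(S_0),t)\text{ for all }t\le T\big]\ \ge\ 1-\varepsilon-\frac{h\ln N}{n}.$$
The probability covers training and a fresh deployment episode.

**Interpretation.** The standalone policy inherits the certified envelope without any enlargement. Its trajectories may be far from those of the baseline.

**Proof idea.** The weight removed from refuted certificates pays for the promotion of retired ones. Every violation promotes the true certificate, and the total weight never grows.

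*Proof.* See Appendix A.1.

### 4.3 Randomized Baselines

**Theorem 3.** Consider $N$ graded certificates on a compact convex $\mathbb A\subset\mathbb R^m$, and any finite horizon. Assume that:

- **(A1′)** For some $i^*$ and a known $\theta\in(0,1]$, at every reachable history,
$$\mathbb E[u_{i^*}(H_t,B_t)\mid H_t]\ge\theta\,\mathbb E[u_{i^*}(H_t,B_t)^2\mid H_t].$$

Let $D_k=\min\{1,\sum_tu_{i^*}(H_t,A_t)^-\}$ be the capped total violation in episode $k$ of Algorithm 3. Then, for every $n$,
$$\sum_{k=1}^n\mathbb E D_k\le4800\,(m+1+1/\theta)\ln N.$$

Assumption (A1′) holds with $\theta=1$ if the baseline's margin $u_{i^*}(H_t,B_t)$ is always nonnegative. It also holds if the conditional mean of this margin is at least $\theta$.

**Proof idea.** Inequality (1) converts the learner's weighted violation into statistical evidence against the candidates. Collection of evidence stops for a candidate once its statistic becomes large. Lemma 1 limits the resulting loss of evidence to $2h$ times that candidate's weight, however long the episode lasts.

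*Proof.* See Appendix A.3.

**Corollary 1 (Transfer of the return).** Suppose that there are $h\ge2$ actions, that $T$ is finite, and that the total reward lies in $[0,1]$. Let $J(\pi)$ be its expectation. Assume that a known class of $N$ functions with values in $[-1,1]$ contains the baseline's advantage $Q^{\mathrm b}_t-V^{\mathrm b}_t$. With one call per step and no reward observations, $n$ episodes yield a standalone policy $\hat\pi$ with
$$J(\pi^{\mathrm b})-\mathbb E J(\hat\pi)\le C\left(\sqrt{\frac{\ln N}{n}}+\frac{h\ln N}{n}\right).$$

*Proof.* See Appendix A.4.

### 4.4 Optimality

**Theorem 4.** Let $h\ge2$, $N\ge h^8$, $n\ge1$, and let $T\ge h\lceil8\ln h\rceil$ be finite.

- **(C1)** Let $\mathcal K$ contain $\mathbb A$, be closed under finite intersections, and have Helly number at least $h$. There are $N$ certificates with sets in $\mathcal K$ and an envelope $\beta$ with the following property. For every training method, some instance satisfying (A1) and (A2) with $\varepsilon=0$ makes the returned policy fail with probability at least
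$$c\min\{1,\ h\ln N/n\}.$$
The method may observe failures and switch to the baseline at will.
- **(C2)** Suppose also that $N\ge256n^2$. In the setting of Corollary 1, every method that observes no rewards and makes one call per step has worst-case expected loss at least
$$c\min\left\{1,\ \sqrt{\ln N/n}+h\ln N/n\right\}.$$

**Interpretation.** For convex certificates in $\mathbb R^m$, large $N$ and $T$, and small $\delta$, the worst-case number of episodes needed for excess failure probability $\delta$ is $\Theta(m\ln N/\delta)$.

If $\mathcal K$ has infinite Helly number, the choice $h=\lfloor N^{1/8}\rfloor$ forces polynomially many episodes in $N$. Thus an intersection-closed family admits horizon-free transfer with logarithmic dependence on $N$ exactly when its Helly number is finite.

**Proof idea.** The standalone policy must repeatedly guess a hidden action, and each guess violates a fraction of the candidates. An episode ends early if the guesses are too successful. This limits the information in an assisted episode to $O(1/h)$, while an unassisted episode is likely to violate nearly every candidate.

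*Proof.* See Appendix A.5.

## Appendix A. Proofs

### A.1 Proofs of Theorems 1 and 2

**Lemma 2.** At the end of every training episode of Algorithm 1,
$$w(Z\setminus R)\le(h-1)\,w(R).$$

*Proof.* Consider a cancellation of amount $x$ on a set $J$. The sets indexed by $J$ have no common point, so $B_t$ violates at least one of them. Hence $J$ meets the final set $R$. The cancellation takes at least $x$ credit from $R$ and at most $(h-1)x$ from its complement. The total credit of $R$ is $w(R)$, and every member of $Z\setminus R$ has lost all its credit. Summing over the at most $N$ cancellations proves the claim. ∎

**Proof of Theorem 1.** By (A1), $i^*$ never belongs to $R$. If an episode fails, then by (A2) some earlier action violated $i^*$. By (A1), that action came from line 5. Rule E therefore keeps $w_{i^*}=1$, and $W\ge1$ throughout.

A certificate violated in line 5 is retired at that time. Line 5 is executed only while $w(Z)\le\alpha W$, and $Z$ only grows within an episode. After a failed episode, the total weight is therefore at most $\alpha W$. Since initially $W=N$, (C1) follows.

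After a takeover in line 4, Lemma 2 gives $h\,w(R)\ge w(Z)>\alpha W$. The new total weight is then at most $(1-\alpha/h)W$. The same bound holds after a failure, since $\alpha\le1/2\le1-\alpha/h$. This proves (C2).

For (C3), an infinite episode without a takeover never fails and hence converges. Let $g(s)\ge p_0$ be the baseline's convergence probability from $s$. Along a baseline trajectory, Lévy's zero–one law shows that $g(S_t)$ tends to the indicator of convergence. This indicator must equal one, so $g\equiv1$. A takeover occurs at a stopping time, and the strong Markov property completes the proof. ∎

**Proof of Theorem 2.** Rule W changes the total weight by
$$-w(R)+\frac{w(Z\setminus R)}{h-1}\le0.$$
Hence $w_{i^*}\le N$ at all times. The index $i^*$ is never refuted. Whenever it is violated it is retired, and its weight is multiplied by $h/(h-1)$. This proves (C1).

With $\alpha=1$, line 4 never applies. Each training episode thus follows its standalone policy until failure. By (A2), the conditional failure probability of this policy is at most $\varepsilon$ plus the conditional probability that line 5 violates $i^*$. Averaging over the $n$ episodes and applying (C1) gives (C2). ∎

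### A.2 Proof of Lemma 1

Put $\varphi_i=w_i\,u_i(H_t,\cdot)^-$. These functions are convex and nonnegative, and $\varphi_i\le w_i$ on $\mathbb A$. Let $a^*$ attain $\ell_t(I)$. By convex optimality, there are subgradients $g_i\in\partial\varphi_i(a^*)$ and a normal vector $g_0$ to $\mathbb A$ at $a^*$ with
$$g_0+\sum_{i\in I}g_i=0.$$

The all-ones vector therefore belongs to the pointed polyhedral cone
$$\Big\{y\ge0:\ y_0g_0+\sum_{i\in I}y_ig_i=0\Big\}.$$
This cone is defined by $m$ equations, so its extreme rays have at most $m+1=h$ nonzero coordinates. Write the all-ones vector as a finite sum $\sum_jy^j$ of vectors on extreme rays, and put
$$v_j=\sum_{i\in I}y^j_i\varphi_i(a^*).$$
Then $v_j\ge0$ and $\sum_jv_j=\ell_t(I)$. For every $a\in\mathbb A$,
$$\sum_{i\in I}y^j_i\varphi_i(a)\ge v_j-y^j_0\langle g_0,a-a^*\rangle\ge v_j.\tag{3}$$

Let $b_i=\sum_{j:\,y^j_i>0}v_j$, so that $\sum_ib_i\le h\,\ell_t(I)$. Summing (3) over the rays whose support avoids a set $O'\subseteq I$ gives
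$$\ell_t(I\setminus O')\ge\ell_t(I)-\sum_{i\in O'}b_i.$$

Define $p_i=\min\{1,b_i/w_i\}$. Given $O$, apply the last inequality to $O'=\{i\in O:b_i\le w_i\}$. Removing each further index $i\in O\setminus O'$ lowers the minimum by at most $w_i=w_ip_i$. Both claims follow. ∎

### A.3 Proof of Theorem 3

Condition on all earlier episodes.

*Step 1 (pathwise bounds).* An index is updated in line 2 only if its value $z_i$ was below one at the start of the step. Hence $z_i\le3$, and the prices charged to $i$ sum to at most $h+1\le2h$. Once $i$ enters $O$, its statistic $L_i$ is frozen. Therefore $O$ only grows, and
$$|\eta L_i|\le1/20+\eta\le1/16.$$
In particular, $|e_i-1|\le1/2$ and all weights stay positive.

*Step 2 (total weight).* Let $I_t$ be the active set at time $t$, and put $\ell=\sum_t\ell_t(I_t)$. The choice of $A_t$ and the first inequality of Lemma 1 give
$$\sum_iw_iz_i\le2\ell.$$
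Inequality (1) at $a=B_t$, the second inequality of Lemma 1, and Step 1 give
$$\sum_iw_iL_i\le-\ell+2h\,w(O).$$
By (2), $\sum_iw_ie_i\le W$.

*Step 3 (weight of the true certificate).* Omit the index $i^*$, and let $\chi=\mathbb I\{i^*\in O\}$. The inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, yields
$$\ln e\ge\eta L+\tfrac12\eta z-3\eta^2L^2-\tfrac34\eta^2z^2-(2\eta h+12\eta^2h^2)\chi.$$
Since $\eta h\le1/1200$, the last term has magnitude at most $\chi/400\le\eta^2L^2$. Also $\frac34\eta^2z^2\le\frac14\eta z$. Thus
$$\ln e\ge\eta L+\tfrac14\eta z-4\eta^2L^2.\tag{4}$$

Write $L=M+P$, where $M$ is the martingale part and
$$P=\sum_t\lambda_t\,\mathbb E[u(H_t,B_t)\mid H_t].$$
Each $\lambda_t\in[0,1]$ is chosen before $B_t$ is drawn. Hence (A1′) gives $P\ge0$ and $\mathbb EM^2\le\mathbb EP/\theta$.

Either $|L|\le2|M|$ or $|L|\le2P$. Together with $|\eta L|\le1/16$, this implies
$$\eta^2L^2\le4\eta^2M^2+\eta P/8.$$
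Consequently,
$$4\eta^2\,\mathbb EL^2\le\left(16\eta/\theta+\tfrac12\right)\eta\,\mathbb EP\le\eta\,\mathbb EL.$$
Substitution in (4) gives $\mathbb E\ln e\ge\eta\,\mathbb Ez/4$.

*Step 4 (combine).* By Step 2, $w_{i^*}\le N$ after every episode. Summing Step 3 over episodes gives $\sum_k\mathbb Ez^{(k)}\le4\ln N/\eta$.

If $i^*$ becomes inactive in episode $k$, then $z^{(k)}\ge1$. Otherwise $z^{(k)}$ is at least its total violation. In both cases $D_k\le z^{(k)}$. ∎

### A.4 Proof of Corollary 1

Use probability vectors $q$ over the $h$ actions as the actions of Algorithm 3. They form a simplex of dimension $h-1$, and the baseline's answers are its vertices. The executed action is sampled from $q$.

Let $f_i$ be the candidate advantage functions. For $\delta\in(0,1]$, define the affine graded certificates
$$u_i(H_t,q)=\sum_aq_a\,\frac{e^{\delta f_i(H_t,a)}-1}{2\delta}.$$
On $[-1,1]$ one has $e^x-1\ge x+x^2/3$ and $|e^x-1|\le2|x|$. The true advantage has mean zero under the baseline. Hence $|u_i|\le1$, and (A1′) holds with $\theta=\delta/6$.

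Consider one episode, with total reward $Y$ and capped violation $D$. Let $Y_t\in[0,1]$ be the expected total reward if the baseline takes over at time $t$. Then $\mathbb EY_0=J(\pi^{\mathrm b})$ and $Y_T=Y$. Given the executed action $a$, the conditional mean of $Y_{t+1}-Y_t$ is $f_{i^*}(H_t,a)$. By Jensen's inequality,
$$\mathbb E[e^{\delta Y_{t+1}}\mid H_t]\ge e^{\delta Y_t}\big(1+2\delta\,u_{i^*}(H_t,q_t)\big)\ge e^{\delta Y_t}-2e\delta\,u_{i^*}(H_t,q_t)^-.$$

Let $\sigma$ be the first time at which the earlier violations sum to at least one, or $T$ if there is none. The violations before $\sigma$ sum to at most $2D$. Also $e^{\delta Y}\ge e^{\delta Y_\sigma}-2\delta D$, because $D=1$ whenever $\sigma<T$. Optional stopping gives
$$\mathbb Ee^{\delta Y}\ge1+\delta J(\pi^{\mathrm b})-13\delta\,\mathbb ED.$$
Since $e^{\delta Y}\le1+\delta Y+\delta^2$, it follows that
$$J(\pi^{\mathrm b})-\mathbb EY\le\delta+13\,\mathbb ED.$$
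Average over episodes, apply Theorem 3, and take $\delta=\min\{1,\sqrt{\ln N/n}\}$. ∎

### A.5 Proof of Theorem 4

*Step 1 (reduction to $h$ actions).* Take a minimal subfamily of $\mathcal K$ with empty intersection and at least $h$ members. Intersecting its surplus members gives sets $F_1,\dots,F_h\in\mathcal K$ with empty intersection, and points $a_j\in\bigcap_{l\ne j}F_l$.

The environment reads an action $a$ as the least $j$ with $a\notin F_j$. The instruction "avoid the indices in $U$" is represented by $\bigcap_{j\in U}F_j$. Actions in this set are read as indices outside $U$, and the set contains $a_j$ for every $j\notin U$. It therefore suffices to use the action set $[h]$.

Every episode below enters an absorbing goal state or an absorbing trap by time $T$. All non-goal states are placed at distance one from the goal, and $\beta(r,t)=r\min\{1,2^{T-1-t}\}$. An episode then fails exactly when it enters the trap. With probability $1-p$, it starts at the goal.

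*Step 2 (bounded $h$).* Let $h_0$ be a large absolute constant, and suppose that $h<h_0$. Use $d=\lfloor\log_2N\rfloor$ non-goal initial states, each of probability $p/d$. The certificates include all ways to prescribe action 1 or 2 at these states. The action prescribed by $i^*$ leads to the goal, and the others lead to the trap.

For a uniformly random prescription, an unseen state causes failure with probability at least $1/2$. With $p=\min\{1,d/(2n)\}$, the failure probability is at least $\frac p2(1-p/d)^n\ge p/4$. This proves (C1) for $h<h_0$. From now on, $h\ge h_0$.

*Step 3 (the instance).* Put $\bar r=\lceil8\ln h\rceil$. A non-goal initial state contains independent uniform labels $x_r(i)\in[h]$, for $r\le\bar r$ and $i\le N$. It also contains a uniform tag from a large finite set. Until absorption, the state records the whole history.

The episode has at most $\bar r$ stages. Stage $r$ has a hidden action $b_r$, which the baseline recommends throughout the stage. The stage ends when $b_r$ is played, after $\tau_r$ actions. Repeating an action within a stage leads to the trap.

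Every certificate starts *alive*. In stage $r$, an alive certificate $i$ forbids $x_r(i)$ and all actions already used in that stage. It dies when a forbidden action is played, and afterwards forbids nothing. Nothing is forbidden at the goal or in the trap.

Put $s_r=\prod_{l\le r}(1-\tau_l/h)$. If $s_r>4(3/4)^r$ after stage $r$, the episode is *called off* and moves to the goal. If all $\bar r$ stages are completed without this happening, the episode is *judged*. It then moves to the goal if $i^*$ is alive, and to the trap otherwise.

Choose $i^*$ uniformly. Independently for each state that begins a stage, draw its hidden action uniformly from $[h]\setminus\{x_r(i^*)\}$ if $i^*$ is alive there, and from $[h]$ otherwise. Every resulting instance satisfies (A1) and (A2) with $\varepsilon=0$.

Take the tag set so large that a repetition among the $n$ training episodes and one deployment episode has probability at most $p/8$. Up to this error, hidden actions may be drawn afresh in each episode. Reveal $b_r$ at the start of each training stage, which can only help the method.

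Let $\mathbb P_i$ be the law when $i^*=i$. Define a reference law $\mathbb P_0$ under which hidden actions are uniform on $[h]$ and a judged episode reaches the goal with probability $1/h$.

*Step 4 (information in one episode).* A transcript $y$ lists the hidden and executed actions, but not the verdict. The set $\mathcal Y$ of transcripts satisfies $\ln|\mathcal Y|\le Ch\ln^2h$. The likelihood ratio of a transcript is
$$\varrho_i(y)=\prod_{r:\ i\text{ alive when stage }r\text{ begins}}\frac h{h-1}\,\mathbb I\{b_r\ne x_r(i)\}.$$
For $h\ge h_0$, this ratio is either zero or lies in $[1,1+h^{-1/2}]$.

Averaging over the reference verdict, the squared deviation of the full likelihood ratio from one equals
$$\xi_i(y)=(\varrho_i-1)^2+\varrho_i^2\,\mathbb I\{\text{judged}\}\left((h-1)\,\mathbb I\{i\text{ alive}\}+\frac{\mathbb I\{i\text{ dead}\}}{h-1}\right)\le5h.$$

Fix $y$ and average over the labels. Certificate $i$ survives $r$ stages with probability exactly $s_r$. Hence $\varrho_i=0$ with probability at most $\sum_rs_{r-1}/h\le16/h$, where the sum runs over the stages begun. In a judged transcript, $i$ survives with probability at most $4(3/4)^{\bar r}\le4h^{-2}$. It follows that
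$$\mathbb E_x\,\xi_i(y)\le C/h\quad\text{for every fixed }y.\tag{5}$$

The method may choose its transcript after seeing the labels, so a maximal inequality is needed. Suppose that, for each $y$, the variables $\zeta_i(y)\in[0,B]$ are independent over $i$ and have means at most $\mu$. For fixed weights $0\le\omega_i\le N^{-1/2}$,
$$\mathbb E\max_y\sum_i\omega_i\zeta_i(y)\le2\mu\sum_i\omega_i+BN^{-1/2}\ln|\mathcal Y|.\tag{6}$$
To see this, bound the maximum by the logarithm of a sum of exponentials with parameter $\sqrt N/B$. Then apply Jensen's inequality, independence, and $e^v\le1+2v$ on $[0,1]$.

*Step 5 (information in training).* Let $\Lambda_k(i)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $k$ episodes. Let $\nu_i$ be the first $k$ with $\Lambda_k(i)>\sqrt N$, and put
$$\omega_k(i)=\Lambda_k(i)\,\mathbb I\{\nu_i>k\}/N.$$
These weights are at most $N^{-1/2}$, and their sum has $\mathbb P_0$-mean at most one. They are independent of the next episode's labels.

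Let $\mathrm{KL}_i$ be the relative entropy of $\mathbb P_i$ to $\mathbb P_0$ for training stopped at $\min\{\nu_i,n\}$. The chain rule, the bound $\mathrm{KL}\le\chi^2$, inequalities (5) and (6), and $N\ge h^8$ give
$$\frac1N\sum_i\mathrm{KL}_i\le p\sum_{k<n}\mathbb E_0\max_y\sum_i\omega_k(i)\xi_i(y)\le\frac{Cnp}h.$$

Ville's inequality gives $\mathbb P_0[\nu_i\le n]\le N^{-1/2}$. By data processing for this event,
$$\frac1N\sum_i\mathbb P_i[\nu_i\le n]\le\frac{Cnp/h+\ln2}{\frac12\ln N}\le\frac18,\tag{7}$$
provided that $p=\min\{1,c\,h\ln N/n\}$ with $c$ small and that $h_0$ is large.

*Step 6 (deployment).* Condition on a non-goal initial state. A standalone policy learns about $b_r$ only by trying actions. Under every $\mathbb P_i$, given the earlier stages, it finds $b_r$ within $j$ actions with probability at most $j/(h-1)$.

Set $s_r=0$ for stages that are not completed. The preceding bound gives $\mathbb E_is_r\le2^{-r}$. By Markov's inequality, the episode is called off with probability at most
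$$\tfrac14\sum_{r\ge1}(2/3)^r=\tfrac12.$$

Next apply (6) to the indicator that $y$ is judged and $i$ survives it. Since $\varrho_i\le2$,
$$\frac1N\sum_i\mathbb P_i[\nu_i>n,\ \text{judged with }i\text{ alive}]\le2\left(8h^{-2}+h^{-4}\ln|\mathcal Y|\right)\le\frac18.$$

An episode fails unless it is called off or is judged with $i^*$ alive. Together with (7), this gives an average failure probability of at least
$$p\left(1-\tfrac12-\tfrac18-\tfrac18\right)-\tfrac p8=\tfrac p8,$$
where the last subtraction accounts for repeated tags. Some fixed instance attains at least this average, which proves (C1).

*Step 7 (returns).* In the preceding instances, pay an unobserved unit reward at absorption if $i^*$ has never been violated. The baseline's return is one. Its advantage equals $-1$ on a first violation and zero otherwise, so it belongs to a known class of size $N$. Failure implies zero return. This gives the lower bound $c\min\{1,h\ln N/n\}$.

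For the square-root term, use a single decision with a uniform initial state $x\in\{\pm1\}^N$. Identify the first action with $+1$ and all others with $-1$. The reward is one if the action equals $x_{i^*}$, and zero otherwise. The baseline plays $x_{i^*}$ with probability $(1+\gamma)/2$, always using the same representative of $-1$, where
$$\gamma^2=\min\{1/4,\ \ln N/(2n)\}.$$
Its advantage again belongs to a known class of size $N$.

Take uniformly random baseline signs as the reference law. The training likelihood ratios satisfy $\mathbb E_0\Lambda_i^2=(1+\gamma^2)^n\le\sqrt N$. Averaged over $i^*$, the return of any output policy is at most
$$\frac12+\frac12\,\mathbb E_0\Big|\frac1N\sum_i\Lambda_ix_i\Big|\le\frac12+\frac12N^{-1/4},$$
where $x$ is the fresh deployment state. Since $N\ge256n^2$, one has $N^{-1/4}\le\gamma/2$. The loss relative to the baseline is therefore at least $\gamma/4$. Taking the larger of the two lower bounds proves (C2). ∎
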